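# Distribution-Free and Efficient Inference for Quantile Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decisions about floods, heat and pollution often turn on how an exposure shifts a quantile of an outcome. Inference for this shift, the weighted quantile treatment effect (WQTE), usually rests on a normal limit that requires the outcome to have a density. Intervals that dispense with the density remain too wide even in large samples. We construct confidence bounds that have neither drawback. When the propensity score is known, they attain at least their nominal coverage for every sample size and every outcome distribution. They also attain the semiparametric efficiency bound whenever the two weighted distribution functions have positive derivatives at the target quantiles. An estimated propensity score enters through a doubly robust bias term. We then determine the cost of the coverage guarantee. At smooth distributions, the local minimax loss of power relative to the efficient normal limit is $n^{-1/3}$, up to logarithmic factors.

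**Keywords:** weighted quantile treatment effect, propensity score, finite sample coverage, semiparametric efficiency, minimax rate

## 1 Introduction

Environmental standards are often stated in terms of quantiles, such as the concentration of a metal that a river exceeds on one day in twenty. The distributions behind such standards can be irregular. Rainfall has an atom at zero, concentrations are rounded, and pooling sites can make a density change abruptly. An analyst who estimates the effect of an exposure on a quantile seldom knows whether these features occur near that quantile. It is therefore desirable to have an interval that is valid when they are present and loses no precision when they are absent.

Sun, Moodie and Nešlehová (2021) introduced the WQTE, a difference of two counterfactual quantiles in a chosen target population. Their main result (Theorems 2 and 3) states that a weighted quantile estimator is consistent and asymptotically normal with the efficient variance $V_\tau$, when the propensity score is known or estimated. It is a limit statement for one fixed distribution having densities. It gives no guarantee at a given sample size, and sample quantiles have non-normal limits when the density jumps or vanishes (Knight, 1998).

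Earlier work falls into two groups. Efficient procedures were developed by Firpo (2007), Belloni et al. (2017) and Kallus et al. (2024). More recently, Wu et al. (2026) studied doubly robust estimators, and Zhang et al. (2026) weakened the smoothness required in the covariates. All of these assume outcome densities, as do the higher-order accurate two-sample intervals of Goldman and Kaplan (2018). The second group projects a joint confidence region (Chernozhukov et al., 2009, 2020). Projection needs no density but is conservative: with two similar independent samples, the Bonferroni 95% interval is asymptotically about 1.6 times as long as the efficient one. Jin (2026) offers one method of each kind for matched designs. For the two-sample intervals of Fay et al. (2015), guaranteed coverage is supported by numerical evidence rather than proof. Romano and Wolf (2000) reconciled finite sample validity with efficiency for a bounded mean. We know of no such result for a difference of quantiles, even in a randomized experiment without covariates.

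This article gives one. Theorem 1 establishes coverage for every sample size with no density assumption. Theorem 2 shows that the same interval is asymptotically the efficient Wald interval under differentiability at a single point in each arm. Theorems 3 and 4 show that the guarantee has an unavoidable second-order cost, and identify its exponent as $1/3$. The cost arises because a hypothesis about a difference leaves the location of the two quantiles unknown.

Several of our tools are borrowed. We restrict a nuisance parameter to a preliminary confidence set as in Berger and Boos (1994), and fit the outcome regression at a single threshold as in Kallus et al. (2024). Estimating a squared bias by a U-statistic follows Robins and van der Vaart (2006). The lower bound uses mixtures of oscillating alternatives, a standard device in nonparametric testing (Ingster and Suslina, 2003).

Section 2 presents the interval and its properties. Section 3 determines the cost of distribution-free coverage, Section 4 gives extensions, and Section 5 concludes. Proofs are in the Appendix.

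## 2 Methodology

We observe independent copies $O_1,\dots,O_n$ of $O=(X,Z,Y)$, with covariates $X\in\mathbb R^p$, a binary exposure $Z$ and potential outcomes $Y(0),Y(1)$. For $j=0,1$, write $Z_j=\mathbb 1\{Z=j\}$ and $e_j(x)=\Pr(Z=j\mid X=x)$, so that $e=e_1$ is the propensity score. Let $F_j(y\mid x)=\Pr\{Y(j)\le y\mid X=x\}$. The sample average is denoted by $\mathbb P_n$. We fix a quantile level $\tau\in(0,1)$ and a one-sided error level $a\in(0,1/2)$, and put $z=\Phi^{-1}(1-a)$ and $\ell=\log n$.

### 2.1 Main assumptions

**Assumption 1.** For a known constant $c>0$:

1. $Y=Y(Z)$ and $(Y(0),Y(1))\perp Z\mid X$;
2. $c\le e(x)\le 1-c$ for all $x$;
3. the function $g$ defining the target population is known, and $c\le g\le 1/c$.

For ease of presentation, we take the distribution functions of $Y(0)$ and $Y(1)$ to be continuous. Section 4 removes this restriction.

### 2.2 Identification of the WQTE

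Let
$$\Psi_j(y)=E[g(X)\{F_j(y\mid X)-\tau\}],\qquad q_j=\inf\{y:\Psi_j(y)\ge0\}.$$
The WQTE is $\Delta=q_1-q_0$. Put $m_j(x)=F_j(q_j\mid x)-\tau$, so that $E(gm_j)=0$.

We use an independent pilot sample with two independent parts. Its size may be $o(n)$, in which case setting it aside costs nothing to first order. The first part supplies estimates $\hat e$ and $\hat m_j$ with values in $[c,1-c]$ and $[-1,1]$, respectively. If $e$ is known, we take $\hat e=e$. Define
$$\psi_j(y)=\frac{gZ_j}{\hat e_j}\{\mathbb 1(Y\le y)-\tau-\hat m_j\}+g\hat m_j,\qquad G_j(y)=\sqrt n\,\mathbb P_n\psi_j(y).$$
The function $G_j$ is nondecreasing, and $2|\psi_j|\le B:=6/c^2$. Our point estimator is $\hat\Delta=\hat q_1-\hat q_0$, where $\hat q_j=\inf\{y:G_j(y)\ge0\}$. The choice $\hat m_j=0$ gives the estimator of Sun et al. (2021).

Given the pilot, conditioning on $X$ shows that
$$\rho_j:=E\psi_j(q_j)=E\{g\,(e_j/\hat e_j-1)(m_j-\hat m_j)\}. \tag{1}$$
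If $\hat e=e$, then $\rho_j=0$ and $E\psi_j(y)=\Psi_j(y)$ for all $y$, whatever $\hat m_j$ is.

Suppose that $\lambda_j=\Psi_j'(q_j)$ exists and is positive, and write
$$v(\lambda,\Sigma)=(\lambda_0^{-1},-\lambda_1^{-1})\,\Sigma\,(\lambda_0^{-1},-\lambda_1^{-1})^\top .$$
Let $\Sigma(\bar m)$ be the covariance matrix of $(\psi_0(q_0),\psi_1(q_1))$ when $(\hat e,\hat m)=(e,\bar m)$, and let $V(\bar m)=v(\lambda,\Sigma(\bar m))$. The efficient variance in Sun et al. (2021) is $V_\tau=V(m)$.

Replacing $m$ by $\bar m$ adds $-g(Z_j/e_j-1)(\bar m_j-m_j)$ to $\psi_j(q_j)$. These terms are uncorrelated with both original components. Hence $\Sigma(\bar m)-\Sigma(m)$ is positive semidefinite, and
$$V(\bar m)=V_\tau+E\Big[g^2e_0e_1\Big\{\frac{\bar m_0-m_0}{e_0\lambda_0}+\frac{\bar m_1-m_1}{e_1\lambda_1}\Big\}^2\Big]. \tag{2}$$

### 2.3 Construction of the confidence bounds

We test each candidate $y=(y_0,y_1)$ for $(q_0,q_1)$. The pilot determines the shape of the acceptance region according to how linear the distribution functions appear near that candidate.

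Let $\tilde\Psi_j(t)$ be the average of $(gZ_j/\hat e_j)\mathbb 1(Y\le t)$ over the second part of the pilot, which has size $n_0$. Put
$$D_j(t,u)=\sqrt n\,\{\tilde\Psi_j(t+u/\sqrt n)-\tilde\Psi_j(t)\},\qquad \tilde\lambda_j=D_j(y_j,1).$$
Let $M=M(y)$ be the largest integer in $[3,\ell]$ such that, for both $j$,
$$\tilde\lambda_j\ge 1/M,\qquad \sup_{|u|\le M^2}|D_j(y_j,u)-\tilde\lambda_ju|\le 1/M. \tag{3}$$
If there is none, set $M=2$ and redefine $\tilde\lambda_0=\tilde\lambda_1=1$.

Choose a bias allowance $\beta_n\ge0$, with $\beta_n=0$ when $e$ is known. Define
$$\xi_y=\frac{\psi_0(y_0)}{\tilde\lambda_0}-\frac{\psi_1(y_1)}{\tilde\lambda_1},\qquad T(y)=\sqrt n\,\mathbb P_n\xi_y,\qquad \hat\sigma^2(y)=\mathbb P_n\xi_y^2 .$$
With $\Lambda=1/\tilde\lambda_0+1/\tilde\lambda_1$, the critical value is
$$c_n(y)=z_M\{\hat\sigma(y)+r\}+r+\Lambda\beta_n,\qquad z_M=\Phi^{-1}\Big(1-a+\frac aM\Big),\quad r=\frac{3MB\Lambda}{a\sqrt n}.$$
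Finally, let
$$\mathcal B=\Big\{y:\max_j|G_j(y_j)|\le B\sqrt{6M(y)/a}+\beta_n\Big\},$$
$$L=\inf\{y_1-y_0:y\in\mathcal B,\ T(y)\le c_n(y)\},\qquad U=\sup\{y_1-y_0:y\in\mathcal B,\ T(y)\ge-c_n(y)\}.$$

### 2.4 Finite and large sample properties

**Theorem 1.** Under Assumption 1, for every $n$ and every choice of pilot estimators, each of $\Pr(L>\Delta)$ and $\Pr(U<\Delta)$ is at most
$$a+\Pr\big(\sqrt n\max_j|\rho_j|>\beta_n\big).$$
In particular, if $e$ is known, then $\Pr(L\le\Delta\le U)\ge1-2a$.

Conditions on the pilot are needed for precision.

**Assumption 2.** We have $n^{2/3}\le n_0\le n$ and $\beta_n\to0$. For some fixed functions $\bar m_j$, the quantities $\|\hat e-e\|_\infty$, $\|\hat m_j-\bar m_j\|_2$ and $\sqrt n\rho_j$ tend to zero in probability.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold.

1. If each $\Psi_j$ has a unique zero, then $L$, $\hat\Delta$ and $U$ converge to $\Delta$ in probability.
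2. If each $\Psi_j$ has a positive derivative at $q_j$, then $\sqrt n(\hat\Delta-\Delta)\to N(0,V(\bar m))$ in distribution, and
$$L=\hat\Delta-z\sqrt{V(\bar m)/n}+o_p(n^{-1/2}),\qquad U=\hat\Delta+z\sqrt{V(\bar m)/n}+o_p(n^{-1/2}).$$

Taking $\bar m=0$ shows that the statement in Sun et al. (2021) needs a correction. With the true propensity score, their estimator has variance $V(0)$, which by (2) generally exceeds $V_\tau$. Their theorem for estimated scores permits $\hat e=e$, so it is affected as well. The corresponding phenomenon for means is well known (Hirano et al., 2003). Augmentation restores $V_\tau$.

### 2.5 Inverse probability and overlap weighting

Suppose that $e$ is known. From the first part of the pilot, compute the unaugmented weighted quantile in arm $j$. Let $\hat m_j+\tau$ be a universally consistent nearest-neighbour regression (Stone, 1977) of the indicator that $Y$ lies below this quantile. The regression is monotone in the threshold and is $L^2$-consistent at each fixed threshold. Bracketing the estimated threshold between $q_j\pm\epsilon$ therefore gives $\|\hat m_j-m_j\|_2\to0$ in probability whenever $\Psi_j$ has a unique zero.

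**Corollary 1.** Let Assumption 1 hold with $e$ known, and use this $\hat m_j$ and pilot parts of size $\lceil n^{2/3}\rceil$. Then $[L,U]$ has coverage at least $1-2a$ for every $n$ and every distribution. Whenever $\Psi_0'(q_0)$ and $\Psi_1'(q_1)$ exist and are positive, $\sqrt n(\hat\Delta-\Delta)\to N(0,V_\tau)$ and $\sqrt n(U-L)\to2z\sqrt{V_\tau}$ in probability.

This covers inverse probability weighting, $g=1$, and overlap weighting, $g=e(1-e)$ (Li et al., 2018). It requires neither conditional densities nor smoothness in the covariates.

## 3 The Cost of Distribution-Free Coverage

In this section $e$ is known. Call a lower bound $L$ *distribution-free* if $P\{L>\Delta(P)\}\le a$ for every law $P$ with propensity score $e$. Under the efficient normal limit, a bound excludes the value $\theta$ standard errors below $\Delta$ with probability $\Phi(\theta-z)$. We measure the loss of power by
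$$\pi_\theta(L,P)=\Phi(\theta-z)-P\Big\{L>\Delta(P)-\theta\sqrt{V_\tau(P)/n}\Big\}.$$

We evaluate this loss over a class $\mathcal P(K)$ of smooth laws. A law belongs to $\mathcal P(K)$ if, for all $j$ and $x$, the function $F_j(\cdot\mid x)$ has a density $f_j(\cdot\mid x)$ on $[q_j-1/K,q_j+1/K]$ that is $K$-Lipschitz and takes values in $[1/K,K]$. Coverage is still required for all laws.

### 3.1 A bound with a roughness penalty

Let $b=\ell^2/\sqrt n$ and $d=\lceil\frac12\log_2n\rceil$. For an integer $k$, define the window $I_k=[(k-3)b,(k+3)b]$. Let $A_{jk}$ be the affine function agreeing with $G_j$ at the endpoints of $I_k$, and write its slope as $\sqrt n\hat\lambda_{jk}$.

For each dyadic subinterval of $I_k$ at levels $0,\dots,d-1$, take the function equal to $1$ on its left half, $-1$ on its right half and $0$ elsewhere. Call this collection $\mathcal H_k$. With $w_{ji}=g(X_i)\mathbb 1\{Z_i=j\}/e_j(X_i)$, define the roughness statistic
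$$\hat R_{jk}=\frac d{n-1}\sum_{i\ne i'}\sum_{H\in\mathcal H_k}w_{ji}w_{ji'}H(Y_i)H(Y_{i'}).$$

Let $\omega_k(y)=(1-|y/b-k|)_+$. These weights sum to one over $k$. Averaging $A_{jk},\hat\lambda_{jk},\hat R_{jk}$ with weights $\omega_k(\hat q_j)$ gives $A_j,\hat\lambda_j,\hat R_j$. Let $q_j^*$ be the zero of $A_j$, and let $\hat\Sigma$ be the sample second moment matrix of $(\psi_0(\hat q_0),\psi_1(\hat q_1))$. Put
$$L^*=q_1^*-q_0^*-\Big\{z+n^{1/3}(\hat R_0+\hat R_1)+\ell^{C_0}n^{-1/3}\Big\}\sqrt{v(\hat\lambda,\hat\Sigma)/n}. \tag{4}$$
We set $L^*=-\infty$ instead if $n<n_1$ or if any of the following checks fails:

- (C1) For both $j$, $\hat q_j$ is finite, $G_j(\hat q_j-b)\le-\ell$ and $G_j(\hat q_j+b)\ge\ell$.
- (C2) Whenever $\omega_k(\hat q_j)>0$, we have $1/\ell\le\hat\lambda_{jk}\le\ell$ and $\hat R_{jk}\le\ell^7/\sqrt n$.
- (C3) The smallest eigenvalue of $\hat\Sigma$ is at least $1/\ell$.

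The penalty in (4) can be negative, and it must not be truncated at zero. Its fluctuations are of order $n^{-1/6}$. Because they are centred, their effect on probabilities is only of order $n^{-1/3}$.

**Theorem 3.** Let Assumption 1 hold with $e$ known. There are constants $C_0$ and $n_1$, depending only on $a$ and $c$, such that $L^*$ is distribution-free for every $n$ and every pilot estimator $\hat m$. Moreover, there is a constant $C$ such that, for all $P\in\mathcal P(K)$ and $n\ge3$,
$$\sup_{\theta\in\mathbb R}|\pi_\theta(L^*,P)|\le C\ell^Cn^{-1/3}+C\sum_jE\|\hat m_j-m_j\|_2^2 .$$

A pilot of size $n^{2/3}$ thus preserves the rate if $\hat m$ converges at the customary fourth-root rate in the pilot size. Counting the pilot in the sample size changes $\pi_\theta$ by only $O(n^{-1/3})$. Without covariates, $m_j=0$ and no pilot is needed.

### 3.2 Optimality

For $P_0\in\mathcal P(K)$, let $\mathcal N_n$ consist of the laws $P\in\mathcal P(2K)$ with the same propensity score and $|dP/dP_0-1|\le\ell^2/\sqrt n$.

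**Theorem 4.** Let Assumption 1 hold, and fix $\theta>0$ and $P_0\in\mathcal P(K)$. There is a constant $C$ such that, for all large $n$,
$$\ell^{-C}n^{-1/3}\le\inf_L\sup_{P\in\mathcal N_n}\pi_\theta(L,P)\le\ell^Cn^{-1/3}.$$
The infimum is over all distribution-free lower bounds based on $n$ observations, including randomized ones. The first inequality remains true if coverage is required only for laws whose conditional densities are continuous and lie in $[1/(2K),2K]$ near the quantiles.

If coverage is required only over $\mathcal P(2K)$, the loss is at most $n^{-1/2}$ up to logarithmic factors, as shown at the end of Appendix A.4. The slower rate in Theorem 4 is therefore caused by the coverage guarantee itself.

## 4 Extension to Discrete Outcomes and Categorical Exposure

### 4.1 Discrete and mixed outcomes

Add independent uniform noise on $[0,1/n]$ to every outcome, apply the procedures above, and move each confidence bound outward by $1/n$. The perturbed outcomes are continuous, and each quantile increases by at most $1/n$. The coverage statements therefore hold for arbitrary outcome distributions, with $\rho_j$ computed under the perturbed law.

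The precision statements are also preserved. The perturbed $\Psi_j(y)$ lies between $\Psi_j(y-1/n)$ and $\Psi_j(y)$. This preserves consistency and relation (5) below, which is the form in which differentiability is used. Under differentiability, $m_j$ changes by $O(1/n)$ in $L^1$. Lipschitz densities remain Lipschitz, and $\lambda_j$ then changes by $O(1/n)$.

### 4.2 Categorical exposure

The proofs of Theorems 1 and 2 do not use $Z_0+Z_1=1$. They apply to any pair of levels of a categorical exposure, with $e_j$ the generalized propensity scores, $e_j,\hat e_j\ge c$, and $V(\bar m)=v(\lambda,\Sigma(\bar m))$.

## 5 Conclusion

For the WQTE, guaranteed coverage under every outcome distribution is compatible with semiparametric efficiency. The two requirements conflict only at second order, where the loss of power has exponent $1/3$.

The results have limitations. We assume that $g$ is known and bounded away from zero and infinity. With an estimated propensity score, coverage depends on a bound for the product term (1); some restriction is to be expected in view of Robins and Ritov (1997). The sharp rate is established for a known score, and its logarithmic factors are not determined. Finally, the constants have not been optimized or studied numerically. In particular, $L^*$ serves to show that the rate is attainable and is not intended for moderate samples.

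## Appendix: Proofs

We write $\tilde O(x)$ for a quantity bounded by $C\ell^Cx$. "With high probability" (w.h.p.) means with probability at least $1-Cn^{-10}$. Constants may change from line to line.

### A.1 Two lemmas

**Lemma 1.** Let $0\le w(X,Z)\le B$, and suppose that $\nu(I)=E\{w\mathbb 1(Y\in I)\}$ has no atoms. Let $\hat\nu$ be its empirical version from $n'\in[n^{2/3},n]$ observations. If $J$ is an interval with $\nu(J)=\tilde O(n^{-1/2})$, then w.h.p.
$$\sup_{I\subset J}|\hat\nu(I)-\nu(I)|=\tilde O(n^{-1/4}n'^{-1/2}),$$
where the supremum is over intervals.

*Proof.* Cut $J$ into $n$ intervals of equal $\nu$-mass. Apply Bernstein's inequality, with variance at most $B\nu(J)$, to each union of consecutive pieces. A union bound and monotonicity complete the proof. ∎

**Lemma 2.** Let $\xi(O)$ be a bounded centred vector of dimension at most two, with covariance $\Sigma$ satisfying $\|\Sigma^{-1}\|=\tilde O(1)$. Put $G=\sqrt n\,\mathbb P_n\xi$. Let $\mathcal W$ be a set with $\Pr(O\in\mathcal W)=\tilde O(n^{-1/2})$. Let $\mathcal F$ record which observations fall in $\mathcal W$, together with their values.

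(a) On an extended probability space, $G=\Gamma+N_0+\tilde O(n^{-1/2})$ w.h.p. Here $\Gamma\sim N(0,\Sigma)$ is independent of $\mathcal F$, and $N_0=E(G\mid\mathcal F)$ is $\tilde O(n^{-1/4})$ w.h.p.

(b) Let $t$ be a linear form with $\operatorname{Var}t(G)=1$, and let $n^{-1/4}\le\epsilon\le n^{-1/6}$. Consider a bounded number of centred, $\mathcal F$-measurable variables $N_i$, each bounded by $n^2$ and $\tilde O(\epsilon)$ w.h.p. Let $h_i$ be deterministic functions whose suprema and Lipschitz constants are $\tilde O(1)$. Then
$$\sup_x\Big|\Pr\Big\{t(G)+\sum_ih_i(G)N_i\le x\Big\}-\Phi(x)\Big|=\tilde O(\epsilon^2).$$

*Proof.* (a) We have $\mu=E(\xi\mid O\notin\mathcal W)=\tilde O(n^{-1/2})$ and $N_0=\sqrt n\,\mathbb P_n(\xi\mathbb 1_{\mathcal W}+\mu\mathbb 1_{\mathcal W^c})$. The summands are centred with variance $\tilde O(n^{-1/2})$, so Bernstein's inequality bounds $N_0$.

Given $\mathcal F$, the vector $G-N_0$ is a sum of independent centred vectors of norm $O(n^{-1/2})$. Its covariance is $\Sigma_{\mathcal F}=\Sigma+\tilde O(n^{-1/2})$ w.h.p. We use Zaitsev's (1987) inequality in its coupling form. In fixed dimension, for each $x>0$, a sum of independent centred vectors of norm at most $\delta$ can be coupled with a centred Gaussian vector of the same covariance so that their distance exceeds $x$ with probability at most $Ce^{-x/(C\delta)}$. Apply this conditionally with $x=C\ell/\sqrt n$, and multiply the Gaussian vector by $\Sigma^{1/2}\Sigma_{\mathcal F}^{-1/2}$. On the exceptional $\mathcal F$-event, draw $\Gamma$ independently.

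(b) By (a), the statistic equals $t(\Gamma)+N(\Gamma)+\tilde O(\epsilon^2)$ w.h.p., where $N(\cdot)=t(N_0)+\sum_ih_i(\cdot)N_i$. Write $\Gamma=t(\Gamma)\gamma+\Gamma'$, with $\gamma$ deterministic and $\Gamma'$ independent of $t(\Gamma)$. Fix $x$ and set $N'=N(x\gamma+\Gamma')$.

W.h.p., the perturbations can move the statistic across $x$ only if $|t(\Gamma)-x|=\tilde O(\epsilon)$. In that case $N(\Gamma)-N'=\tilde O(\epsilon^2)$. Since $N'$ is independent of $t(\Gamma)$, the probability in question is $E\Phi(x-N')+\tilde O(\epsilon^2)$. Finally, $EN'=0$ and $EN'^2=\tilde O(\epsilon^2)$, so Taylor's formula gives the result. ∎

### A.2 Proof of Theorem 1

Condition on a pilot for which $\sqrt n\max_j|\rho_j|\le\beta_n$. It suffices to bound the probability that the true pair $q=(q_0,q_1)$ is rejected. At this pair, $M$, $\Lambda$ and $r$ are constants, and both $\xi=\xi_q$ and $\xi-E\xi$ are bounded by $B\Lambda$.

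First, Chebyshev's inequality gives $\Pr(q\notin\mathcal B)\le a/(3M)$.

Second, let $\sigma^2=E\xi^2$. If $\hat\sigma<\sigma-r$, then $\sigma^2-\hat\sigma^2\ge\sigma r$. By Chebyshev's inequality, this has probability at most $B^2\Lambda^2/(nr^2)\le a/(3M)$.

Third, by the mean central limit theorem (Goldstein, 2010), the Wasserstein-1 distance between $\sqrt n(\mathbb P_n-E)\xi$ and $N(0,\operatorname{Var}\xi)$ is at most
$$\frac{E|\xi-E\xi|^3}{\sqrt n\operatorname{Var}\xi}\le\frac{B\Lambda}{\sqrt n}.$$
The case of zero variance is trivial. Markov's inequality under an optimal coupling gives
$$\Pr\{\sqrt n(\mathbb P_n-E)\xi>z_M\sigma+r\}\le a-\frac aM+\frac a{3M}.$$

The three bounds sum to $a$. Outside the three events, $q\in\mathcal B$ and $T(q)\le c_n(q)$, so $L\le\Delta$. Replacing $\xi$ by $-\xi$ treats $U$. ∎

### A.3 Proof of Theorem 2

Conditionally on the pilot, the Glivenko–Cantelli theorem and $\|\hat e-e\|_\infty\to0$ give $\sup_y|n^{-1/2}G_j(y)-\Psi_j(y)|=o_p(1)$. Thus $\hat q_j$ is finite with probability tending to one. There are no ties, so $|G_j(\hat q_j)|\le B/\sqrt n$. It follows that $\hat q\in\mathcal B$ and $|T(\hat q)|\le r$, whence $L\le\hat\Delta\le U$. On $\mathcal B$ we have $|G_j|=O(\sqrt\ell)$, so $\mathcal B$ shrinks to $q$ when the zeros are unique. This proves part 1.

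For part 2, write $u_j=\sqrt n(y_j-q_j)$. Differentiability gives
$$\sup_{|u|\le A}|\sqrt n\,\Psi_j(q_j+u/\sqrt n)-\lambda_ju|\to0\quad\text{for every fixed }A. \tag{5}$$
By Assumption 2, $(G_0(q_0),G_1(q_1))\to N(0,\Sigma(\bar m))$. Hence
$$S_n:=G_0(q_0)/\lambda_0-G_1(q_1)/\lambda_1\to N(0,V(\bar m)).$$

Let $\nu_j$ be the measure of Lemma 1 with $w=gZ_j/\hat e_j$. Its increments are $1+o_p(1)$ times those of $\Psi_j$, uniformly. Let $J_j$ extend from $q_j$ by $\nu_j$-mass $\ell/\sqrt n$ on each side. By Lemma 1, the increments of $G_j$ and of $\sqrt n\tilde\Psi_j$ on $J_j$ both equal those of $\sqrt n\nu_j$, up to a uniform $o_p(1)$. By monotonicity, $\mathcal B\subset J_0\times J_1$ with probability tending to one.

*Step 1: $\inf_{\mathcal B}M\to\infty$ in probability.* Fix a large integer $M_0$. For any fixed $A$, relation (5) shows that, with probability tending to one, (3) holds at $M_0$ for all $y$ with $\max_j|u_j|\le A$. If instead $|u_j|>A$ for some $j$, monotonicity gives
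$$|G_j(y_j)|\ge\lambda_jA-|G_j(q_j)|-o_p(1).$$
For large $A$, membership in $\mathcal B$ then forces $M(y)>M_0$, except on an event of arbitrarily small probability. This proves the claim. The argument also shows that $\mathcal B$ contains $\{\max_j|u_j|\le A\}$ with probability tending to one.

*Step 2: linearization on $\mathcal B$.* Suppose that $y\in\mathcal B$ and $|u_j|>M^2/2$. By (3), the increment of $\sqrt n\tilde\Psi_j$ between $q_j$ and $y_j$ is at least $M/2-1$ in absolute value. Therefore $|G_j(y_j)|\ge M/2-O_p(1)$, which contradicts $y\in\mathcal B$ when $M$ is large.

Thus, with probability tending to one, (3) applies at both $u=-u_j$ and $u=1-u_j$, for every $y\in\mathcal B$. Subtracting the two inequalities gives
$$\tilde\lambda_j=D_j(q_j,1)+O(1/M)=\lambda_j+o_p(1).$$
The inequality at $u=-u_j$ also gives $G_j(y_j)-G_j(q_j)=\tilde\lambda_ju_j+o_p(1)$. Consequently, uniformly on $\mathcal B$,
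$$T(y)=S_n-(u_1-u_0)+o_p(1). \tag{6}$$

*Step 3: inversion.* By monotonicity of $\psi_j$,
$$\mathbb P_n|\psi_j(y_j)-\psi_j(q_j)|=n^{-1/2}|G_j(y_j)-G_j(q_j)|, \tag{7}$$
which is uniformly $o_p(1)$ on $\mathcal B$. Hence $c_n(y)=z\sqrt{V(\bar m)}+o_p(1)$ there. By (6), every pair in the definition of $L$ satisfies $u_1-u_0\ge S_n-z\sqrt{V(\bar m)}-o_p(1)$.

Conversely, for each $\epsilon>0$, the pair with $u_0=0$ and $u_1=S_n-z\sqrt{V(\bar m)}+\epsilon$ is accepted with probability tending to one. Thus $\sqrt n(L-\Delta)=S_n-z\sqrt{V(\bar m)}+o_p(1)$. The argument for $U$ is symmetric. Evaluating (6) at $\hat q$ gives $\sqrt n(\hat\Delta-\Delta)=S_n+o_p(1)$. ∎

### A.4 Proof of Theorem 3

Condition on the pilot, and write $G=(G_0(q_0),G_1(q_1))$ and $\Sigma=\Sigma(\hat m)$. In Steps 1–3 the law is arbitrary, and the constants depend only on $a$ and $c$.

*Step 1: what the roughness statistic controls.* Let $\lambda_{jk}$ be the slope of the chord of $\Psi_j$ on $I_k$. Let $\delta_{jk}$ be $\sqrt n$ times the largest distance between $\Psi_j$ and this chord on $I_k$. With $\vartheta_H=\int H\,d\Psi_j$, we have
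$$R_{jk}:=E\hat R_{jk}=dn\sum_{H\in\mathcal H_k}\vartheta_H^2 .$$

Suppose that $\lambda_{jk}\le2\ell$. Successive dyadic linear interpolants of $\Psi_j$ differ by tents of height $|\vartheta_H|/2$. By the Cauchy–Schwarz inequality, the interpolant at level $d$ is within $\frac12\sqrt{R_{jk}/n}$ of the chord. By monotonicity, it differs from $\Psi_j$ by at most the largest mass of a level-$d$ interval. That mass is at most $6b\lambda_{jk}2^{-d}+\sqrt{R_{jk}/n}$. Therefore
$$\delta_{jk}\le\tfrac32\sqrt{R_{jk}}+\tilde O(n^{-1/2}). \tag{8}$$

Let $\hat\vartheta_H=n^{-1}\sum_iw_{ji}H(Y_i)$. The window has mass $O(\ell^3/\sqrt n)$, and $\mathcal H_k$ has at most $2\sqrt n$ elements. Bernstein's inequality for each $H$ gives
$$dn\sum_H(\hat\vartheta_H-\vartheta_H)^2\le C\ell^6/\sqrt n\quad\text{w.h.p.}$$
The diagonal terms omitted from $\hat R_{jk}$ obey the same bound. Expanding the square yields, w.h.p.,
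$$|\hat R_{jk}-R_{jk}|\le C\Big\{(R_{jk}\ell^6/\sqrt n)^{1/2}+\ell^6/\sqrt n+R_{jk}/n\Big\}. \tag{9}$$

*Step 2: reduction to nearly linear windows.* By Hoeffding's inequality, $|G_j(q_j)|<\ell$ w.h.p. Check (C1) then implies $|\hat q_j-q_j|\le b$. Every window used in arm $j$ therefore satisfies $|kb-q_j|\le2b$. There are at most five such windows, and each contains $[q_j-b,q_j+b]$.

Call such a window *good* if $1/(2\ell)\le\lambda_{jk}\le2\ell$ and $R_{jk}\le3\ell^7/\sqrt n$. This is a deterministic property. By Bernstein's inequality for $\hat\lambda_{jk}$ and by (9), w.h.p. only good windows among these five pass (C2). By (7), $\hat\Sigma=\Sigma+\tilde O(n^{-1/2})$ w.h.p. whenever the $\hat q_j$ are finite. We may therefore assume that each arm has a good window and that $\|\Sigma^{-1}\|\le2\ell$, since otherwise $L^*=-\infty$ w.h.p.

Let $\lambda_j^\circ$ be the chord slope of $\Psi_j$ on $[q_j-b,q_j+b]$, and put $\alpha_{jk}=EA_{jk}(q_j)$. Since $\Psi_j(q_j)=0$, every good window satisfies
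$$|\alpha_{jk}|\le\delta_{jk},\qquad|\lambda_{jk}-\lambda_j^\circ|\le\delta_{jk},\qquad\delta_{jk}=\tilde O(n^{-1/4}).$$

Let $\mathcal W$ be the set of observations whose outcome lies in a good window of their own arm. It has probability $\tilde O(n^{-1/2})$. For good windows, the variables
$$A_{jk}(q_j)-G_j(q_j)-\alpha_{jk},\qquad\hat\lambda_{jk}-\lambda_{jk},\qquad n^{1/3}(\hat R_{jk}-R_{jk}) \tag{10}$$
are centred and $\mathcal F$-measurable. By Lemma 1 and (9), w.h.p. the first two are $\tilde O(n^{-1/4})$ and the third is $\tilde O(n^{-1/6})$.

When the checks pass, Lemma 1 also gives $G_j(\hat q_j)-G_j(q_j)=\sqrt n\lambda_j^\circ(\hat q_j-q_j)+\tilde O(n^{-1/4})$ w.h.p. Hence
$$\omega_k(\hat q_j)=\omega_k\Big(q_j-\frac{G_j(q_j)}{\sqrt n\lambda_j^\circ}\Big)+\tilde O(n^{-1/4}). \tag{11}$$

*Step 3: coverage.* Work on the event that the checks pass. Since $\sqrt n(q_j^*-q_j)=-A_j(q_j)/\hat\lambda_j$, the event $L^*>\Delta$ is the event $W>z+\ell^{C_0}n^{-1/3}$, where
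$$W=\frac{A_0(q_0)/\hat\lambda_0-A_1(q_1)/\hat\lambda_1}{v(\hat\lambda,\hat\Sigma)^{1/2}}-n^{1/3}(\hat R_0+\hat R_1).$$

Expand the ratio about $(G,\lambda^\circ,\Sigma)$. Its first two derivatives are $\tilde O(1)$ in the relevant range. The leading term is
$$t(G)=\frac{G_0(q_0)/\lambda_0^\circ-G_1(q_1)/\lambda_1^\circ}{v(\lambda^\circ,\Sigma)^{1/2}},$$
which has variance one. The quadratic remainder and the contribution of $\hat\Sigma-\Sigma$ are $\tilde O(n^{-1/2})$ w.h.p.

In the linear terms and the penalty, separate the centred variables (10) from their means. By (8) and the inequality $x\sqrt R-n^{1/3}R\le x^2n^{-1/3}/4$, the means contribute at most
$$\sum_{j,k}\omega_k(\hat q_j)\big\{C\ell^C\delta_{jk}-n^{1/3}R_{jk}\big\}\le\tilde O(n^{-1/3}). \tag{12}$$
In the centred terms, replace the weights by (11), at a cost of $\tilde O(n^{-5/12})$. Thus, w.h.p. on the event that the checks pass,
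$$W\le t(G)+\sum_ih_i(G)N_i+\tilde O(n^{-1/3}). \tag{13}$$
The $N_i$ are the variables (10). The $h_i$ are deterministic, with suprema and Lipschitz constants $\tilde O(1)$ on $[-\ell,\ell]^2$. We extend them to the plane by projection onto that square.

Lemma 2(b) with $\epsilon=n^{-1/6}$ gives
$$\Pr(L^*>\Delta)\le1-\Phi(z+\ell^{C_0}n^{-1/3})+C\ell^Cn^{-1/3},$$
where $C$ does not depend on $C_0$. For $C_0=C+1$, the right side is at most $a$ for all $n\ge n_1$, provided that $n_1$ is large enough. For $n<n_1$, we have $L^*=-\infty$.

*Step 4: power.* Let $P\in\mathcal P(K)$. Then $\Psi_j'$ is Lipschitz and bounded away from zero near $q_j$. Also, $F_j(q_j\mid x)$ is bounded away from zero and one, so $\Sigma(m)$, and hence $\Sigma$, has eigenvalues bounded below.

At dyadic level $i$ we have $|\vartheta_H|\le Cb^24^{-i}$. Thus $R_{jk}=\tilde O(n^{-1})$, $\delta_{jk}=\tilde O(n^{-1/2})$ and $\lambda_j^\circ=\lambda_j+\tilde O(n^{-1/2})$. By Lemma 1 and (9), all checks pass w.h.p. The contribution of the means in (12) is now $\tilde O(n^{-1/2})$ in absolute value, so (13) holds with equality.

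Multiply $W-z-\ell^{C_0}n^{-1/3}$ by $\{v(\hat\lambda,\hat\Sigma)/V(\hat m)\}^{1/2}$, and expand this factor in the same way. This gives, w.h.p.,
$$\sqrt{n/V(\hat m)}\,(L^*-\Delta)+z=t(G)+\sum_i\tilde h_i(G)N_i+\tilde O(n^{-1/3}),$$
with $\tilde h_i$ of the same type as $h_i$. By Lemma 2(b), the left side is within $\tilde O(n^{-1/3})$ of $N(0,1)$ in Kolmogorov distance. By (2), replacing $V(\hat m)$ by $V_\tau$ costs $O(\sum_j\|\hat m_j-m_j\|_2^2)$. Averaging over the pilot completes the proof. ∎

If coverage is required only on a smooth class, delete the penalty from (4) and replace $\ell^{C_0}n^{-1/3}$ by $\ell^{C_0}n^{-1/2}$. Step 4 then applies with $\epsilon=n^{-1/4}$, and every remainder is $\tilde O(n^{-1/2})$. For $C_0$ and $n_1$ large enough, this gives coverage on that class and a loss of $\tilde O(n^{-1/2})$.

### A.5 Proof of Theorem 4

Unlabelled quantities refer to $P_0$. For $P\in\mathcal N_n$, each of $q_j$, $\lambda_j$, $V_\tau$ and $m_j$ (uniformly in $x$) differs from its value under $P_0$ by $\tilde O(n^{-1/2})$. Theorem 3, with $\hat m_j$ equal to the fixed function $m_j$ of $P_0$, therefore proves the upper bound.

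For the lower bound, we move both quantiles by a common random amount. We then add a small oscillation whose crest lies at the treated quantile. The oscillation lowers $\Delta$, but its phase is almost uniform given the rest of the data, which makes it hard to detect.

*Step 1: scores.* Let $K_j(y)$ equal $1-\tau$ for $y\le q_j-2b$, zero on $[q_j-b,q_j+b]$, and $-\tau$ for $y\ge q_j+2b$, with linear interpolation in between. Put $\mu_j(x)=E\{K_j(Y)\mid X=x,Z=j\}$ and
$$\varphi_j=\frac{gZ_j}{e_j}\{K_j(Y)-\mu_j\}+g\mu_j-E(g\mu_j).$$
Let $\psi_j$ be formed with $(e,m)$. Then $E|\varphi_j-\psi_j(q_j)|=\tilde O(n^{-1/2})$. Let $\Sigma_\varphi$ be the covariance matrix of $\varphi=(\varphi_0,\varphi_1)^\top$, and define the bounded functions
$$\varsigma=-(\lambda_0,\lambda_1)\Sigma_\varphi^{-1}\varphi,\qquad\xi=\frac{\varphi_0/\lambda_0-\varphi_1/\lambda_1}{v(\lambda,\Sigma_\varphi)^{1/2}}.$$
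They satisfy $E(\varsigma\varphi_j)=-\lambda_j$, $E(\varsigma\xi)=0$ and $E\xi^2=1$. With $\kappa_j=E(\xi\varphi_j)/\lambda_j$, we have $\kappa_0-\kappa_1=\sqrt{V_\tau}+\tilde O(n^{-1/2})$.

*Step 2: two families of laws.* Set
$$\eta=\ell^{-C_1}n^{-1/3},\qquad\gamma=\frac{Eg}{6\lambda_1},\qquad\theta'=\theta-\frac{\gamma\eta}{\sqrt{V_\tau}}.$$
The constant $C_1$ is chosen last, and no $\tilde O$ constant depends on it. Let $\chi$ be a smooth function equal to one on $[-2,2]$ and to zero outside $[-3,3]$. Define
$$r_s(x)=\chi(x/\ell)\cos\{\ell(x-s-\theta'\kappa_1)\},\qquad\zeta_s(O)=\frac{Z\,r_s'(\sqrt n(Y-q_1))}{f_1(Y\mid X)},$$
with $\zeta_s=0$ outside $\mathcal W=\{Z=1,\ |Y-q_1|\le3\ell/\sqrt n\}$. For $|s|\le\ell$, let
$$\frac{dP_s}{dP_0}=1+\frac{s\varsigma}{\sqrt n},\qquad\frac{dQ_s}{dP_0}=\Big(1+\frac{s\varsigma-\theta'\xi}{\sqrt n}\Big)(1+\eta\zeta_s).$$

Both are positive for large $n$. The function $\varphi$ does not vary with $Y$ on $\mathcal W$, and $E(\zeta_s\mid X,Z)=0$. Moreover, $E(\varphi\mid X,Z)$ is a centred function of $X$ alone. Hence $P_s$ and $Q_s$ are probability laws with propensity score $e$.

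The Lipschitz constant of $s\varsigma/\sqrt n$ in $y$ is $O(1/\ell)$, so $P_s\in\mathcal N_n$. Near the quantiles, the conditional densities of $Q_s$ are continuous and lie in $[1/(2K),2K]$.

Because the propensity score is unchanged, $\Psi_j^{Q_s}(y)=E_{Q_s}\psi_j(y)$. Integrating gives, for $|x|\le2\ell$,
$$\sqrt n\,\Psi_j^{Q_s}(q_j+x/\sqrt n)=\lambda_j(x-s-\theta'\kappa_j)+\mathbb 1\{j=1\}\,\eta\,r_s(x)Eg+\tilde O(n^{-1/2}).$$
For $j=1$, this is positive at $x=s+\theta'\kappa_1-3\gamma\eta$, where $r_s(x)=1-o(1)$. For $j=0$, its zero is $s+\theta'\kappa_0+\tilde O(n^{-1/2})$. Thus
$$\sqrt n\{\Delta(Q_s)-\Delta\}\le-\theta\sqrt{V_\tau}-2\gamma\eta+\tilde O(n^{-1/2}).$$
The same calculation gives $\sqrt n\{\Delta(P_s)-\Delta\}=\tilde O(n^{-1/2})$. With $\Delta_0=\Delta-(\theta\sqrt{V_\tau}+\gamma\eta)/\sqrt n$, it follows for large $n$ that
$$\Delta(Q_s)\le\Delta_0\le\Delta(P_s)-\theta\sqrt{V_\tau(P_s)/n}\qquad(|s|\le\ell). \tag{14}$$

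*Step 3: the likelihood ratio.* Let $s$ be standard normal conditioned on $|s|\le\ell$. Let $\bar P$ and $\bar Q$ be the resulting mixtures of $P_s^n$ and $Q_s^n$. Put $S=\sqrt n\,\mathbb P_n\varsigma$, $T=\sqrt n\,\mathbb P_n\xi$ and $I=E\varsigma^2$.

Under $\bar P$, w.h.p. $|S|=O(\ell^{3/4})$, and the sample second moments of $(\varsigma,\xi)$ are within $\tilde O(n^{-1/2})$ of their $P_0$-expectations. Expanding the logarithm gives, uniformly in $|s|\le\ell$,
$$\frac{dP_s^n}{dP_0^n}=e^{sS-s^2I/2+\tilde O(n^{-1/2})},\qquad\frac{dQ_s^n}{dP_0^n}=e^{sS-s^2I/2-\theta'T-\theta'^2/2+\tilde O(n^{-1/2})}\,\Pi_s,$$
where $\Pi_s=\prod_i\{1+\eta\zeta_s(O_i)\}$.

We can write $\zeta_s=\cos(\ell s)\zeta'+\sin(\ell s)\zeta''$. The functions $\zeta'$ and $\zeta''$ are $O(\ell)$, vanish outside $\mathcal W$, and are centred under every $P_{s'}$. By Bernstein's inequality, w.h.p. and uniformly in $s$,
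$$\sum_i\zeta_s(O_i)=\tilde O(n^{1/4}),\qquad\Pi_s=1+\eta\sum_i\zeta_s(O_i)+\tilde O(\eta^2\sqrt n).$$
Let $\Pi$ be the average of $\Pi_s$ over one period in $s$. The linear term averages to zero, so
$$\Pi=1+\tilde O(\eta^2\sqrt n)\quad\text{w.h.p.} \tag{15}$$
The variable $\Pi$ is $\mathcal F$-measurable. Under every $P_{s'}^n$, it has mean one and second moment at most $\{1+\tilde O(\eta^2n^{-1/2})\}^n\le2$.

In the ratio $d\bar Q/d\bar P$, the factor $\Pi_s$ is averaged over the normal law with mean $S/(1+I)$ and variance $1/(1+I)$, restricted to $[-\ell,\ell]$. The restriction removes mass $O(e^{-\ell^2/C})$. Under the unrestricted law, the Fourier series of the wrapped normal density shows that $\ell s$ modulo $2\pi$ is within $O(e^{-\ell^2/C})$ of uniform. Consequently, w.h.p.,
$$\frac{d\bar Q}{d\bar P}=e^{-\theta'T-\theta'^2/2}\,\Pi\,\{1+\tilde O(n^{-1/2})\}. \tag{16}$$

*Step 4: the testing bound.* If $L$ has the required coverage, (14) gives $\bar Q(L>\Delta_0)\le a$. For any $k_0>0$, and also for randomized $L$,
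$$\bar P(L>\Delta_0)\le k_0a+E_{\bar P}\big(1-k_0\,d\bar Q/d\bar P\big)_+ .$$
Take $k_0=e^{\theta'z-\theta'^2/2}$. For $\Gamma\sim N(0,1)$, define
$$\Xi(x,r)=E\big(1-k_0re^{-\theta'(\Gamma+x)-\theta'^2/2}\big)_+ .$$
This function has bounded second derivatives near $(0,1)$, and direct integration gives $k_0a+\Xi(0,1)=\Phi(\theta'-z)$.

Under each $P_s$, the function $\xi$ is centred and has variance $1+\tilde O(n^{-1/2})$. Apply Lemma 2(a) to $T$ in (16). Since $x\mapsto(1-e^x)_+$ is bounded and Lipschitz,
$$E_{\bar P}\big(1-k_0\,d\bar Q/d\bar P\big)_+=E\,\Xi(N_0,\Pi)+\tilde O(n^{-1/2}).$$
Expand $\Xi$ at $(0,1)$. The linear terms have mean zero. The exceptional event is negligible by the Cauchy–Schwarz inequality and the second moment bound on $\Pi$. By Lemma 2(a) and (15), the quadratic terms are $\tilde O(n^{-1/2}+\eta^4n)$. Therefore, for some $C\ge1$,
$$\bar P(L>\Delta_0)\le\Phi\big(\theta-z-\gamma\eta/\sqrt{V_\tau}\big)+\ell^C(n^{-1/2}+\eta^4n).$$

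Choosing $C_1=C$ makes the last term $o(\eta)$. By (14), the average of $\pi_\theta(L,P_s)$ over $s$ is then at least a positive multiple of $\eta$. Since every $P_s$ belongs to $\mathcal N_n$, the lower bound follows. ∎
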